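# A Short Proof of Efficient Planning under Human Partial Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot whose human teammate misjudges its abilities can give up reward now in order to teach her. Nikolaidis, Nath, Procaccia and Srinivasa modeled this trade-off as a repeated game, and proved that an optimal policy is computable in polynomial time if the robot sees what the human has learned. We give a shorter proof, which treats both of their fully observable models with one induction. It recovers their $O(mT)$ running time, for $m$ robot actions and $T$ rounds, and their finding that the robot should repeat the first action the human learns. It also gives a formula for the optimal actions in every state. One further lemma extends the running time and the repetition property to action-dependent learning probabilities, as they conjectured.

## 1. Introduction

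People find out what a robot can do by working with it. A robot action therefore earns a reward now and may also improve the human's response later. A planner has to weigh both effects.

Take the table-clearing task of Nikolaidis et al. [1]. If the robot stays idle, the team clears two objects. If it reaches for the nearest bottle, the team clears one object, or three once the human has learned to move a bin. If it reaches for both bottles, the team clears nothing, or four objects once she has learned to move the bin and empty a bottle. The best choice depends on what she knows and on how many rounds remain.

With $m$ robot actions, there are $2^m$ possible sets of learned actions. The main theorem of [1] says that, when this set is observable, an optimal policy for $T$ rounds can still be computed in polynomial time, in fact in $O(mT)$ steps.

We prove this theorem by solving the game explicitly. If the human learns with probability $\alpha$, then *the optimal actions in round $t$ are exactly those that maximize*

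$$\text{expected reward now}\;+\;\alpha\,(T-t)\cdot\text{reward once learned}.$$

The proof consists of a bound on the value function (Lemma 1) and a sign check (Lemma 2), and the algorithm follows directly (Theorem 1). Section 6, which is not needed for Theorem 1, settles the conjecture of [1] on unequal learning probabilities (Theorem 2).

## 2. Relevant Work

The model, the polynomial-time theorem and the rule of repeating the first learned action are due to [1]. The proof there is an exchange argument. It takes the last round in which an optimal policy abandons a learned action, introduces a slack variable, and reaches a contradiction in each of two cases for the preceding round. The calculation is carried out for one model and adapted, as a sketch, to the other. The result is summarized in [2], and we know of no other proof. Ours uses no exchange of rounds and no lemma of [1].

Our normalization borrows from the theory of multi-armed bandits. Measuring an arm against a break-even constant reward over a finite horizon goes back to Bradt, Johnson and Karlin [3]; see also Niño-Mora [4]. Weber [5] proved the Gittins index theorem by imposing charges under which no policy makes a profit, and Lemma 1 is a bound of that kind. The Gittins theorem concerns discounted infinite horizons and does not apply here. Our score also resembles the online knowledge-gradient rule [6], which adds to the current reward a term proportional to the remaining time.

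Results on staying with one action are known in other models. Berry [7] proved the stay-on-a-winner rule for two independent Bernoulli arms. Heidari, Kearns and Roth [8] showed that playing a single arm is optimal when rewards increase deterministically with use. Stone and Kraus [9] studied teaching a teammate in a finite-horizon cooperative bandit. None of these results is assumed below.

## 3. Formal Model

We use the game of [1]. In each of $T$ rounds, the robot picks a row $k\in[m]$ of a real matrix $[r_{k,j}]$, the human picks a column, and the team receives the chosen entry. If she has learned row $k$, her response earns $R_k=\max_j r_{k,j}$. Otherwise she follows her initial beliefs, and her response earns some $C_k\le R_k$. The robot knows these numbers and maximizes the expected total reward.

Initially no row is learned. Each play of an unlearned row makes it learned, permanently, with probability $\alpha\in[0,1]$. The robot observes the set $S$ of learned rows before every round. There are two models, which differ in the expected reward $c_k$ of playing an unlearned row.

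**$\mathbf{M_1}$ (learning from robot action).** Learning precedes the human's response, so $c_k=\alpha R_k+(1-\alpha)C_k$.

**$\mathbf{M_2}$ (learning from experience).** Learning follows her response, so $c_k=C_k$.

We use only the inequality $c_k\le R_k$, which holds in both. Put $c_k(S)=R_k$ for $k\in S$ and $c_k(S)=c_k$ otherwise, so that
$$c_k\le c_k(S)\le R_k.$$
We write $S+k$ for $S\cup\{k\}$ and $z^+$ for $\max(z,0)$.

Let $V_h(S)$ be the largest expected reward obtainable in $h$ rounds from state $S$. Conditioning on the first round gives $V_0=0$ and $V_{h+1}(S)=\max_k Q_h(S,k)$, where

$$Q_h(S,k)=c_k(S)+\alpha V_h(S+k)+(1-\alpha)V_h(S).\tag{1}$$

This includes the case $k\in S$, where $S+k=S$. We call row $k$ *optimal at $(S,h)$* if it maximizes $Q_h(S,k)$. Here $h$ counts the rounds after the current one, so $h=T-t$ in round $t$. By backward induction, a policy that always plays an optimal row is optimal.

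## 4. Approach

Define the *score* of row $k$ by

$$I_h(S,k)=c_k(S)+\alpha hR_k.\tag{2}$$

We want to show that (1) and (2) have the same maximizers.

Subtracting a constant $\lambda$ from every reward lowers each $Q_h(S,k)$ by $(h+1)\lambda$ and each score by $(1+\alpha h)\lambda$. Neither set of maximizers changes. When studying a given pair $(S,h)$, we may therefore assume that

$$\max_k I_h(S,k)=0.\tag{N}$$

Under this normalization, *trying to teach a row costs at least as much as it can be expected to bring back*.

## 5. Theory: Full Observability

### 5.1 Bounding the Value

**Lemma 1.** *Suppose that $(S,h)$ satisfies* (N). *Then, for all $0\le s\le h$ and all rows $k$,*
$$V_s(S)\le 0\qquad\text{and}\qquad sR_k\le V_s(S+k)\le sR_k^+.$$

The idea is that, since teaching makes no profit, any positive expected reward must come from rows that are already learned.

*Proof.* For every row $j$ and every $0\le s\le h$,

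$$c_j+\alpha sR_j^+\le 0.\tag{3}$$

Indeed, if $R_j\ge0$, the left side is at most $I_h(S,j)\le0$. Otherwise it equals $c_j\le R_j<0$.

For a set $X$ of rows, let $b(X)=\max_{j\in X}R_j^+$, with $b(\emptyset)=0$. We show by induction on $s\le h$ that
$$V_s(X)\le s\,b(X)\quad\text{for all }X.$$
This is clear for $s=0$. Assume it for some $s<h$. By (1), (3) and the inequality $b(X+j)\le b(X)+R_j^+$,

$$
Q_s(X,j)\le
\begin{cases}
R_j+s\,b(X)\le(s+1)\,b(X), & j\in X,\\[2pt]
c_j+\alpha sR_j^++s\,b(X)\le s\,b(X), & j\notin X.
\end{cases}
$$

Since $b(X)\ge0$, maximizing over $j$ completes the induction.

Each $j\in S$ has score $(1+\alpha h)R_j\le0$. Hence $b(S)=0$ and $b(S+k)=R_k^+$, which gives both upper bounds. Repeating row $k$ gives the lower bound. ∎

### 5.2 Identifying the Optimal Rows

**Lemma 2.** *In models $\mathbf{M_1}$ and $\mathbf{M_2}$, a row $k$ is optimal at $(S,h)$ if and only if it maximizes $I_h(S,k)$. Every such row satisfies $V_s(S+k)=sR_k$ for all $s\le h$.*

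The second statement says that once an optimally chosen row is learned, it is optimal to repeat it until the game ends.

*Proof.* Both statements are unaffected by a shift of the rewards, so assume (N). The last term of (1) does not depend on $k$, so the optimal rows are the maximizers of
$$q(k)=c_k(S)+\alpha V_h(S+k).$$
By Lemma 1:

- If $R_k\ge0$, then $V_s(S+k)=sR_k$ for all $s\le h$, and so $q(k)=I_h(S,k)$.
- If $R_k<0$, then $q(k)$ and $I_h(S,k)$ are both at most $c_k(S)\le R_k<0$.

The largest score is $0$. Thus $q$ and the score have the same maximizers, and all of these fall under the first case. ∎

### 5.3 An Efficient Algorithm

We can now prove the main theorem of [1], together with its running time and policy structure.

**Theorem 1.** *Models $\mathbf{M_1}$ and $\mathbf{M_2}$ each have an optimal policy that repeats the first learned row until the game ends. Algorithm 1 computes it with $O(mT)$ arithmetic operations.*

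> **Algorithm 1**
>
> **Input:** the numbers $c_k$ and $R_k$, the horizon $T$, and $\alpha$.
>
> For $t=1,\dots,T$, choose $k_t\in\arg\max_k\,[\,c_k+\alpha(T-t)R_k\,]$.
>
> **Policy:** play $k_t$ in round $t$ as long as no row is learned. Once a row is learned, play it in all remaining rounds.

*Proof.* By Lemma 2, row $k_t$ is optimal at $(\emptyset,T-t)$. If it is learned in round $t$, repeating it earns $(T-t)R_{k_t}$, which by the same lemma is the optimal continuation value $V_{T-t}(\{k_t\})$. So the policy is optimal. Computing it takes $mT$ score evaluations. ∎

The inputs $c_k$ and $R_k$ come from one pass over the true and believed reward matrices. Each score takes a constant number of arithmetic operations on the input, so for rational data the bit complexity is polynomial too. In any other state, including one that optimal play never reaches, Lemma 2 gives an optimal action in $O(m)$ operations. This completes the proof of the main result.

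**Example.** Consider table clearing in model $\mathbf{M_2}$, with $T=3$ and $\alpha=0.9$. The pairs $(c_k,R_k)$ are $(2,2)$, $(1,3)$ and $(0,4)$. With nothing learned, the scores are $(5.6,\,6.4,\,7.2)$ in round 1, $(3.8,\,3.7,\,3.6)$ in round 2, and $(2,\,1,\,0)$ in round 3. The robot first reaches for both bottles. It repeats that action if the human learns, and otherwise stays idle.

**Ties.** The structural lemmas of [1] speak of "the" optimal policy. In fact every optimal policy repeats the learned row, apart from switches to a row that already pays the same. To see this, let $\alpha>0$ (otherwise nothing is learned), let $k$ be optimal at $(S,h)$, and assume (N). At $(S+k,s)$ with $s<h$, row $k$ has score $(1+\alpha s)R_k\ge0$. Any other row $j$ has score $c_j(S)+\alpha sR_j$. This is negative if $R_j<0$, is less than $I_h(S,j)\le0$ if $R_j>0$, and equals $c_j(S)\le0$ if $R_j=0$. So $j$ can be optimal only if $c_j(S)=R_j=R_k$. A constant reward matrix shows that this exception is necessary.

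**A weaker bound.** If one wants only polynomial time, without the structure or the $O(mT)$ bound, the following independent argument suffices. Let $\rho=\max_{j\in S}R_j$, with $\rho=-\infty$ for $S=\emptyset$. Suppose that $V_h(S)$ is a function $F_h(\rho)$ of $\rho$ alone, as it is for $h=0$. By (1), the best row with $R_k\le\rho$, if there is one, yields $\rho+F_h(\rho)$. A row with $R_k>\rho$ is unlearned and yields $c_k+\alpha F_h(R_k)+(1-\alpha)F_h(\rho)$. Hence $V_{h+1}(S)$ also depends only on $\rho$. Since $\rho$ takes at most $m+1$ values, this recursion finds an optimal policy in $O(m^2T)$ operations.

## 6. Theory: Row-Dependent Learning

In their discussion of how to select $\alpha$, Nikolaidis et al. conjecture that their results persist when each row $k$ has its own learning probability $\alpha_k\in[0,1]$. We now prove this.

Replace $\alpha$ by $\alpha_k$ in the definitions of $c_k$, $Q_h(S,k)$ and $I_h(S,k)$. We can still arrange (N) without changing the optimal rows, by subtracting
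$$\lambda=\max_k\frac{I_h(S,k)}{1+\alpha_kh}$$
from every reward. Lemma 1 holds with the same proof, reading $\alpha_j$ for $\alpha$. However, the last term of (1) now depends on $k$, so we need one more estimate.

**Lemma 3.** *For all $s$, $X$ and $k$,*
$$\alpha_k\big(V_s(X+k)-V_s(X)\big)\le R_k-c_k(X).$$

Intuitively, teaching row $k$ takes $1/\alpha_k$ plays on average, and each of them loses $R_k-c_k$. Having the row learned in advance can save no more than this.

*Proof.* The claim is immediate if $k\in X$ or $\alpha_k=0$. Otherwise let $d=(R_k-c_k)/\alpha_k\ge0$ and $D_s(X)=V_s(X+k)-V_s(X)$. We show by induction on $s$ that $D_s(X)\le d$ for all $X$ not containing $k$. We have $D_0=0$. Given the bound for $s$,

$$
Q_s(X+k,j)-Q_s(X,j)=
\begin{cases}
\alpha_jD_s(X+j)+(1-\alpha_j)D_s(X)\le d, & j\ne k,\\[2pt]
\alpha_kd+(1-\alpha_k)D_s(X)\le d, & j=k.
\end{cases}
$$

Hence $V_{s+1}(X+k)\le V_{s+1}(X)+d$. ∎

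**Theorem 2.** *In models $\mathbf{M_1}$ and $\mathbf{M_2}$ with row-dependent learning probabilities, every row $k$ that is optimal at $(S,h)$ satisfies $V_s(S+k)=sR_k$ for all $s\le h$. An optimal policy that repeats the first learned row can be computed with $O(mT)$ arithmetic operations.*

*Proof.* Assume (N). Let $k$ be optimal and let $j$ have score $0$. By Lemma 1, $V_h(S)\le0$ and $V_h(S+j)\ge hR_j$. Therefore

$$V_h(S)\;\le\;(1-\alpha_j)V_h(S)\;\le\;Q_h(S,j)\;\le\;Q_h(S,k)\;\le\;R_k+V_h(S),$$

where the last step is Lemma 3. Thus $R_k\ge0$, and Lemma 1 gives $V_s(S+k)=sR_k$. This equality is unaffected by undoing the shift.

For the original rewards, it follows that

$$V_{h+1}(\emptyset)=\max_k\big[\,c_k+\alpha_khR_k+(1-\alpha_k)V_h(\emptyset)\,\big].\tag{4}$$

Indeed, each bracket is at most $Q_h(\emptyset,k)$, with equality when $k$ is optimal. For the same reason, every maximizer in (4) is an optimal row. Evaluate (4) for $h=0,\dots,T-1$, and let $k_t$ be a maximizer for $h=T-t$. This takes $O(mT)$ operations. With these $k_t$, the policy of Algorithm 1 is optimal, exactly as in the proof of Theorem 1. ∎

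## 7. Conclusion

We reproved the efficient-planning theorem of [1] by shifting the rewards so that the best score is zero and bounding the value function with a single induction. The argument covers both fully observable models and identifies all optimal actions. One extra estimate extends the theorem to row-dependent learning probabilities.

Like the theorem of [1], our results require the robot to see whether the human has learned. They make no claim about the partially observable model $\mathbf{M_3}$ of that paper, and it would be interesting to know whether a similar normalization helps there.

## References

[1] S. Nikolaidis, S. Nath, A. D. Procaccia, and S. Srinivasa, "Game-theoretic modeling of human adaptation in human-robot collaboration," in *HRI*, 2017. arXiv:1701.07790.

[2] S. Nikolaidis, J. Forlizzi, D. Hsu, J. Shah, and S. Srinivasa, "Mathematical models of adaptation in human-robot collaboration," arXiv:1707.02586, 2017.

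[3] R. N. Bradt, S. M. Johnson, and S. Karlin, "On sequential designs for maximizing the sum of $n$ observations," *Ann. Math. Statist.*, vol. 27, 1956.

[4] J. Niño-Mora, "Computing a classic index for finite-horizon bandits," *INFORMS J. Comput.*, vol. 23, 2011.

[5] R. R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Probab.*, vol. 2, pp. 1024–1033, 1992.

[6] I. O. Ryzhov, W. B. Powell, and P. I. Frazier, "The knowledge gradient algorithm for a general class of online learning problems," *Oper. Res.*, vol. 60, 2012.

[7] D. A. Berry, "A Bernoulli two-armed bandit," *Ann. Math. Statist.*, vol. 43, pp. 871–897, 1972.

[8] H. Heidari, M. Kearns, and A. Roth, "Tight policy regret bounds for improving and decaying bandits," in *IJCAI*, 2016.

[9] P. Stone and S. Kraus, "To teach or not to teach? Decision making under uncertainty in ad hoc teams," in *AAMAS*, 2010.
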